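# Adaptive estimation of sums of curved-index functions via oracle approach

Claude

*Autonomous unpublished manuscript*

**Résumé.** Nous estimons, dans un bruit blanc gaussien, une somme de fonctions dont chacune dépend d'un indice non linéaire inconnu de dimension $k$. Lorsque les indices parcourent une famille analytique compacte de submersions, un seul estimateur atteint la vitesse de la dimension $k$, en chaque point et en norme uniforme, sans connaître les indices ni la régularité. Ce résultat est faux pour les familles de classe $C^\infty$.

**Mots-clés.** Adaptation structurelle, Inégalité d'oracle, Indice non linéaire, Vitesse minimax, Fonction de Hilbert–Samuel.

**Abstract.** A function of $d$ variables is observed in Gaussian white noise. It is a sum of $m$ components, each a $\beta$-Hölder function of its own unknown nonlinear $k$-dimensional index, possibly with an unknown smooth amplitude. The indices range over an arbitrary compact real-analytic family of submersions. We construct an estimator which knows neither the indices nor $\beta$ and attains the rate $(\varepsilon\sqrt{\ln(1/\varepsilon)})^{2\beta/(2\beta+k)}$ at every point and in the sup-norm. No separation, transversality or identifiability of the components is assumed. The rate is minimax in the sup-norm, and also at any point whose level set moves with the parameter. Existing selection rules rely on commuting smoothers, and averages along curved level sets do not commute. We show that a bounded number of sweeps of residual smoothing can replace commutativity. The result fails for $C^\infty$ families, even with one component and one parameter.

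***Model and set-up.*** The observation is
$$
Y_\varepsilon(dt)=F(t)\,dt+\varepsilon W(dt),\qquad t\in\mathcal D=[-1,1]^d, \tag{1}
$$
where $W$ is a Brownian sheet. We estimate $F$ on $\mathcal D_0=[-1/2,1/2]^d$. Fix integers $m\ge1$ and $1\le k<d$, and put $q=d-k$. A family of indices $\phi_\theta:\mathcal D\to\mathbb R^k$, $\theta\in\Theta$, is given.

**Assumption 1.** The set $\Theta\subset\mathbb R^p$ is compact. The map $(\theta,t)\mapsto\phi_\theta(t)$ is real analytic near $\Theta\times\mathcal D$, and its differential in $t$ has rank $k$ on $\Theta\times\mathcal D$.

The structural hypothesis is
$$
F(t)=\sum_{j=1}^m g_j\big(\phi_{\theta_j}(t),\,t\big), \tag{2}
$$
with unknown $\boldsymbol\theta=(\theta_1,\dots,\theta_m)\in\Theta^m$ and unknown links $g_j(z,t)$. The links may be rough in $z$ and are smooth in $t$. We call them *plain* if they do not depend on $t$, so that $F=\sum_j f_j\circ\phi_{\theta_j}$.

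Linear indices give the single-index, multi-index and projection pursuit models. Another example is a superposition $\sum_j a_j(t)f_j(|t-\theta_j|)$ of spherical waves with unknown profiles, amplitudes and sources outside $\mathcal D$. Polynomials of bounded degree, and networks of fixed architecture with an analytic activation, can serve as indices on any compact parameter set where the rank condition holds.

Let $\lfloor\beta\rfloor$ be the largest integer strictly less than $\beta$. For a convex set $U$, let $\|G\|_{\beta,U}$ be the smallest number that bounds on $U$ all derivatives of $G$ of orders $0,\dots,\lfloor\beta\rfloor$, as well as the Hölder constants, with exponent $\beta-\lfloor\beta\rfloor$, of those of order $\lfloor\beta\rfloor$.

**Definition 1.** Given an integer $N$, the class $\mathbb F_{\boldsymbol\theta}(\beta,L)$ consists of the functions (2) with
$$
\|\partial_t^\alpha g_j\|_{\beta,\mathbb R^k\times\mathcal D}\le L,\qquad |\alpha|\le N,\quad j=1,\dots,m.
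$$
We put $\mathbb F(\beta,L)=\bigcup_{\boldsymbol\theta}\mathbb F_{\boldsymbol\theta}(\beta,L)$ and write $\mathbb F^0(\beta,L)$ for the subclass with plain links.

The value of $N$ is fixed after Theorem 1. It plays no role for plain links. For $r\ge1$ the risks are
$$
\mathcal R_{r,x}(\tilde F,F)=\big(\mathbb E_F|\tilde F(x)-F(x)|^r\big)^{1/r},\qquad
\mathcal R_{r,\infty}(\tilde F,F)=\Big(\mathbb E_F\sup_{\mathcal D_0}|\tilde F-F|^r\Big)^{1/r}.
$$

***Objectives.*** Stone's dimensionality reduction principle [17] predicts that (2) should be about as easy to estimate as a function of $k$ variables. Under the $L_2$ loss such statements can be obtained by aggregation or model selection [1, 7]. At a point the principle can fail even though it holds in $L_2$. Juditsky, Lepski and Tsybakov [10] showed that an index ranging over a Hölder ball forces a polynomially slower sup-norm rate.

The positive results concern linear indices. Goldenshluger and Lepski treated the single-index model at a point [8] and additive multi-index models with linearly independent directions [9]. For one linear index in the plane, Lepski and Serdyukova [14] proved a local oracle inequality and found that an optimally adaptive estimator at a point exists, although none exists when the index is known [12]. Lower bounds for linear multi-index models are given in [16]. Indices defined by a curve or a manifold have recently been studied in [15, 18]. Christie and Aston [6] obtained pointwise rates under a known symmetry group and integrated rates under an unknown one.

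Two obstacles arise for curved indices. The selection rules of [8, 9, 10, 14] compare two smoothers through their convolution, and commutativity is a basic hypothesis of the general theory [13]. Averages along two families of curved surfaces do not commute. Moreover, for $m\ge2$ it is not clear what an oracle knowing $\boldsymbol\theta$ should do. Level sets of different components may be tangent at $x$ or nearly coincide, and large components may almost cancel.

We have three aims. The first is to construct, uniformly in $\boldsymbol\theta$, a linear oracle estimator with the bias and variance of a $k$-variate kernel estimator. This is the main step. The second is to mimic this oracle and to find the minimax rate on $\mathbb F(\beta,L)$, including its logarithm. The third is to show that analyticity cannot be replaced by infinite differentiability.

Section 1 presents the oracle, the selection rule and the oracle inequalities. Section 2 applies them to adaptive estimation. The proofs are in Section 3.

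## 1. Oracle approach

Fix an integer $b\ge1$, the largest smoothness to which we adapt, and a radius $a\in(0,1/2]$. Constants may depend on $\phi,\Theta,m,b,a$ and $r$. Assumption 1 is in force everywhere except in Theorem 4.

***Oracle estimator.*** Suppose that $P_j$ averages a function along the level sets of $\phi_{\theta_j}$. If these operators commuted, $(I-P_m)\cdots(I-P_1)$ would annihilate every plain sum. Expanding the product would then express $F(x)$ through averages over sets of dimension at least $q$.

In the curved case we go through the components cyclically several times and smooth the current residual, as in backfitting [3]. Each step uses a much shorter piece of level set than the previous one. We prove that after a bounded number of sweeps the residual is smaller than any prescribed power of the initial length. Short pieces increase the variance, but they are needed only at frequencies well below $1/h$, where there is variance to spare. The resulting weight is given by (13).

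**Theorem 1.** *There exist $N$ and $C_0$ with the following property. For every $\boldsymbol\theta\in\Theta^m$, $x\in\mathcal D_0$ and $h\in(0,a]$ there is a function $\varkappa=\varkappa_{\boldsymbol\theta,h,x}$, supported in the ball $B(x,a/2)$, such that*
$$
\|\varkappa\|_2\le C_0h^{-k/2},\qquad \|\varkappa\|_1\le C_0\ln(1/h),
$$
*and, for all $\beta\in(0,b]$, $L>0$ and $F\in\mathbb F_{\boldsymbol\theta}(\beta,L)$,*
$$
\Big|\int\varkappa F-F(x)\Big|\le C_0Lh^\beta .
$$

The oracle estimator $\int\varkappa_{\boldsymbol\theta,h,x}\,dY_\varepsilon$ therefore has pointwise risk at most $C(Lh^\beta+\varepsilon h^{-k/2})$, however degenerate the configuration of the indices is.

Optimizing in $h$ also gives a deterministic statement:
$$
\sup_{\mathcal D_0}|F|\le C\,L^{\frac{k}{2\beta+k}}\,\|F\|_{L_2(\mathcal D)}^{\frac{2\beta}{2\beta+k}},\qquad F\in\mathbb F(\beta,L).
$$
This is the Gagliardo–Nirenberg inequality with $k$ in place of $d$. It shows that cancellation between curved components cannot produce an isolated spike.

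From now on $N$ and $C_0$ are the constants of Theorem 1 for $2m$ components.

***Selection rule.*** Let $\varepsilon\le a/2$ and $\tau=\varepsilon^{3b}$. Take $\tau$-nets $\Theta_\varepsilon\subset\Theta$ and $\mathcal X_\varepsilon\subset\mathcal D_0$ with at most $C\tau^{-p}$ and $C\tau^{-d}$ points. Put
$$
\mathcal H_\varepsilon=\{a2^{-i}:i\ge0\}\cap[\varepsilon^2,a],\qquad
\operatorname{TH}(h)=\lambda C_0\,\varepsilon\sqrt{h^{-k}\ln(1/\varepsilon)},
$$
where $\lambda^2=2[3b(2mp+d)+1+rk]$. For $(\boldsymbol\theta,h)$ and $(\boldsymbol\nu,\eta)$ in $\Theta_\varepsilon^m\times\mathcal H_\varepsilon$, the auxiliary estimator is the oracle estimator of the concatenated structure:
$$
\hat F_{(\boldsymbol\theta,h)(\boldsymbol\nu,\eta)}(x)=\int\varkappa_{(\boldsymbol\theta,\boldsymbol\nu),\,h\wedge\eta,\,x}(t)\,Y_\varepsilon(dt).
$$
Its bias is small as soon as one of the two structures is correct. For $x\in\mathcal X_\varepsilon$ define
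$$
\hat F(x)=\min_{(\boldsymbol\theta,h)}\ \max_{(\boldsymbol\nu,\eta)}
\Big\{\hat F_{(\boldsymbol\theta,h)(\boldsymbol\nu,\eta)}(x)+\operatorname{TH}(h)-\operatorname{TH}(\eta)\Big\}. \tag{3}
$$
At any other $x\in\mathcal D_0$ use the value at a nearest point of $\mathcal X_\varepsilon$.

Combining pairwise linear estimators in this way is a known device for unions of convex classes; see Cai and Low [4] and especially Juditsky and Nemirovski [11]. Those results do not say how accurate the pairwise estimators can be. Theorem 1 supplies that information.

Define the oracle bound
$$
A_F(x)=\inf\Big\{\beta^{-1}Lh^\beta+\varepsilon\sqrt{h^{-k}\ln(1/\varepsilon)}\Big\}.
$$
The infimum is over $h\in\mathcal H_\varepsilon$ and all $\beta\in(0,b]$, $L>0$ such that $F$ coincides on $B(x,a)$ with a member of $\mathbb F(\beta,L)$, with $\inf\emptyset=\infty$.

**Theorem 2.** ***Local and global oracle inequalities.*** *For every square integrable $F$,*
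$$
\mathcal R_{r,x}(\hat F,F)\le C\,A_F(x),\quad x\in\mathcal D_0,
\qquad\text{and}\qquad
\mathcal R_{r,\infty}(\hat F,F)\le C\sup_{x\in\mathcal D_0}A_F(x).
$$

The indices and the smoothness may thus differ from one part of the domain to another. Unlike in [14], the smoothness is measured on a ball of fixed radius.

## 2. Adaptive estimation

***Pointwise and sup-norm adaptive estimation.*** Put
$$
\psi_\varepsilon(\beta,L)=L^{\frac{k}{2\beta+k}}\Big(\varepsilon\sqrt{\ln(1/\varepsilon)}\Big)^{\frac{2\beta}{2\beta+k}}.
$$

**Definition 2.** The family *moves at $x$* if $\Theta$ contains a $C^2$ arc $\theta(u)$, $0\le u\le1$, with the following property. Put $\varphi_u=\phi_{\theta(u)}-\phi_{\theta(u)}(x)$ and $v=\partial_u\varphi_u|_{u=0}$. Then there is no zero $t\in\mathcal D$ of $\varphi_0$ near which $v$ vanishes identically on $\{\varphi_0=0\}$.

This holds at every $x$ for $\phi_\theta(t)=\theta^\top t$, $\theta\in\mathbb S^{d-1}$. It also holds for $\phi_\theta(t)=|t-\theta|$ when $\Theta$ contains a segment.

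**Theorem 3.** *Let $\beta\in(0,b]$ and $L>0$. For all sufficiently small $\varepsilon$,*
$$
\sup_{F\in\mathbb F(\beta,L)}\mathcal R_{r,\infty}(\hat F,F)\le C\beta^{-1}\psi_\varepsilon(\beta,L),
\qquad
\inf_{\tilde F}\sup_{F\in\mathbb F^0(\beta,L)}\mathcal R_{r,\infty}(\tilde F,F)\ge c\,\psi_\varepsilon(\beta,L).
$$
*If the family moves at $x\in\mathcal D_0$, then also*
$$
\inf_{\tilde F}\sup_{F\in\mathbb F^0(\beta,L)}\mathcal R_{r,x}(\tilde F,F)\ge c\,\psi_\varepsilon(\beta,L).
$$
*The infima are over all estimators, and $c>0$ does not depend on $\varepsilon$ or $L$.*

Since $\mathcal R_{r,x}\le\mathcal R_{r,\infty}$, the estimator (3) is optimally adaptive in the sup-norm and at every point where the family moves. The phenomenon found in [14] is therefore common to all these models. The ambient dimension, the curvature of the level sets, the number of components and the unknown amplitudes affect only the constant.

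Some condition like Definition 2 is needed. Suppose that the level sets through $x$ coincide near $x$ for all $\theta$. A plain sum is then constant on a known $q$-dimensional surface, and averaging an ordinary kernel estimator along it gives the rate $\varepsilon^{2\beta/(2\beta+k)}$.

***The role of analyticity.*** For infinitely differentiable families, no power of the logarithm is enough to pay for the unknown index.

**Theorem 4.** *Let $d\ge2$ and $m=k=1$. There are an interval $\Theta$ and a family $\phi_\theta(t)$, infinitely differentiable in $(\theta,t)$ and with $\partial\phi_\theta/\partial t_1\ge1/2$, with the following property. For all $\beta,L>0$ there is $c>0$ such that, for small $\varepsilon$,*
$$
\inf_{\tilde F}\sup_{F\in\mathbb F^0(\beta,L)}\mathcal R_{r,0}(\tilde F,F)\ \ge\ \varepsilon^{\frac{2\beta}{2\beta+1}}\exp\Big(c\sqrt{\ln(1/\varepsilon)}\Big).
$$

The constants $N$ and $C_0$ come from a Noetherian argument and are not explicit. The rule (3) searches a net, and we make no claim about its computational cost. We do not treat indices with critical points, unknown $k$, or $L_r$ losses over Nikol'skii classes.

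## 3. Proofs

We use the following consequence of the Leibniz and chain rules. If $U,U'$ are convex, $\Gamma:U\to U'$ is smooth and $\beta\le b$, then
$$
\|\pi\cdot(G\circ\Gamma)\|_{\beta,U}\le C\,\|\pi\|_{C^b(U)}\,\|G\|_{\beta,U'}. \tag{4}
$$
Here $C$ depends only on $b$, the dimensions, and bounds for the derivatives of $\Gamma$ of orders $1,\dots,b$. In particular $\|F\|_{\beta,\mathcal D}\le CL$ for $F\in\mathbb F(\beta,L)$.

### 3.1. Proof of Theorem 1

The classes decrease as $N$ grows. By compactness, it is therefore enough to fix $\omega_0=(\boldsymbol\theta_0,x_0)\in\Theta^m\times\mathcal D_0$ and to prove the assertion for $(\boldsymbol\theta,x)$ in some neighbourhood $\Omega$ of $\omega_0$.

**$1^0$. Flows and words.** For each $j$, complete $\phi_{\theta_j}$ by $q$ of the coordinates of $t$ to a chart $\chi_j$ near $x_0$. The same coordinates serve for all $\boldsymbol\theta$ near $\boldsymbol\theta_0$. For small $s\in\mathbb R^q$ put
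$$
\Phi^j_s(y)=\chi_j^{-1}\big(\chi_j(y)+(0,s)\big),\qquad
X_{j,i}(y)=\partial_{s_i}\Phi^j_s(y)\big|_{s=0},\quad i=1,\dots,q.
$$
These maps are analytic in $(\boldsymbol\theta,y,s)$. The flow $\Phi^j_s$ preserves $\phi_{\theta_j}$ and the commuting fields $X_{j,1},\dots,X_{j,q}$. Flows with different $j$ need not commute.

A *word* is a sequence $w=(j_0,\dots,j_l)$ of letters from $\{1,\dots,m\}$, and $wj$ is $w$ followed by $j$. For $s=(s_0,\dots,s_l)\in(\mathbb R^q)^{l+1}$ put
$$
\Gamma_w(s,y)=\Phi^{j_0}_{s_0}\circ\dots\circ\Phi^{j_l}_{s_l}(y),\qquad
Z_{w,\iota}=(D_y\Gamma_w)^{-1}\partial_\iota\Gamma_w ,
$$
where $\partial_\iota$ runs over the derivatives in the scalar coordinates of $s$. Two facts are immediate.

(a) The vectors $Z_{w,\iota}$ of the last block $s_l$ are $X_{j_l,1}(y),\dots,X_{j_l,q}(y)$.

(b) At $s_{l+1}=0$, the list $\{Z_{wj,\iota}\}$ consists of $\{Z_{w,\iota}\}$ and $\{X_{j,i}\}$.

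Write $\omega=(\boldsymbol\theta,y)$. We say that $w$ *absorbs* $j$ if there are functions $Q$ and $c_{i\iota}$ of $(\omega,s)$, analytic near $(\omega_0,0)$, such that
$$
Q\,X_{j,i}=\sum_\iota c_{i\iota}Z_{w,\iota},\quad i=1,\dots,q,
\qquad\text{and}\qquad Q(\omega_0,\cdot)\not\equiv0. \tag{5}
$$
By (a), every word absorbs its last letter. A word is *reduced* if no letter $j_i$, $i\ge1$, is absorbed by $(j_0,\dots,j_{i-1})$.

**Lemma 1.** *There are finitely many reduced words.*

The last step of the proof is the stabilization of monotone sequences of Hilbert–Samuel functions, familiar from resolution of singularities [2]. We include the argument.

*Proof.* Translate so that $\omega_0=0$. Let $\mathcal O_w$ be the ring $\mathbb R\{\omega,s\}$ of convergent power series, localized at the prime ideal generated by the coordinates of $\omega$. Thus we may divide by any $Q$ with $Q(0,\cdot)\not\equiv0$. This is a Noetherian local ring, and its maximal ideal $\mathfrak m$ is generated by $\omega$. It contains the field $\mathbb K_w$ of fractions of $\mathbb R\{s\}$ and embeds in $\mathbb K_w[[\omega]]$. Moreover,
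$$
\mathcal O_w/\mathfrak m^n=\mathbb K_w[\omega]/(\omega)^n.
$$

Let $\mathcal T_w\subset\mathcal O_w^d$ be the module generated by the $Z_{w,\iota}$. Then $w$ absorbs $j$ exactly when all $X_{j,i}$ belong to $\mathcal T_w$. Let $H_w(n)$ be the dimension over $\mathbb K_w$ of the image of $\mathcal T_w$ in $(\mathcal O_w/\mathfrak m^n)^d$.

The number $H_w(n)$ is the rank of a finite matrix with entries in $\mathbb R\{s\}$. Its columns are the Taylor coefficients in $\omega$, of degree less than $n$, of the vectors $\omega^\alpha Z_{w,\iota}$, $|\alpha|<n$. Setting some variables equal to zero cannot increase the rank. By (b),
$$
H_{wj}\ge H'\ge H_w,
$$
where $H'$ is the analogous function for the module $\mathcal T_w+\sum_i\mathcal O_wX_{j,i}$.

If $H'=H_w$, then $X_{j,i}\in\mathcal T_w+\mathfrak m^n\mathcal O_w^d$ for all $n$. Krull's intersection theorem, applied to $\mathcal O_w^d/\mathcal T_w$, then gives $X_{j,i}\in\mathcal T_w$. Hence
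$$
H_{wj}\ge H_w\ \text{ always},\qquad H_{wj}\ne H_w\ \text{ if $w$ does not absorb $j$}. \tag{6}
$$

Let $\mathbf e_1,\dots,\mathbf e_d$ be the standard basis. Order the monomials $\omega^\alpha\mathbf e_i$ by $|\alpha|$, and lexicographically within each degree. Let $\mathfrak N_w$ be the set of lowest monomials of the nonzero elements of $\mathcal T_w$. This set is stable under multiplication by the coordinates of $\omega$. By Gaussian elimination, $H_w(n)$ is the number of its elements of degree less than $n$.

Suppose that there are infinitely many reduced words. By König's lemma, there is an infinite word all of whose initial segments $w_1,w_2,\dots$ are reduced. The sets $\mathfrak N_{w_l}$ lie in one countable set of monomials. Along a subsequence, their indicators therefore converge pointwise to the indicator of a set $\mathfrak N$. By (6), the counting function of $\mathfrak N$ is $\sup_lH_{w_l}$.

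The set $\mathfrak N$ is also stable under multiplication, so by Dickson's lemma it is generated by finitely many monomials. Consequently $\mathfrak N\subset\mathfrak N_{w_l}$ for some $l$. For this $l$ we get $H_{w_l}\ge H_{w_{l+1}}$, which contradicts (6). ∎

**$2^0$. Choice of the lengths.** Let $l_0$ be the largest number of letters in a reduced word, and put $M=ml_0$. For each reduced $w$, multiplying denominators gives one function $Q_w$ that serves in (5) for all letters absorbed by $w$.

Some Taylor coefficient of $Q_w$ in $s$, say that of $s^{\alpha_w}$, is nonzero at $\omega_0$. We take $\Omega$ so small that these coefficients are bounded away from zero on it. We also arrange that the finitely many functions in (5) are analytic on a fixed neighbourhood of $\overline\Omega\times\{0\}$. Put $A=\max(1,\max_w|\alpha_w|)$ and
$$
E_0=1,\qquad E_n=3A(E_{n-1}+1)+1,\qquad E=E_{M+1}.
$$
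These numbers do not depend on $N$. We now fix
$$
\gamma=\frac1{2qE},\qquad N=\frac{b+1}{\gamma}. \tag{7}
$$

Given a small $\rho>0$ and exponents $e=(e_{n,i})\in\prod_{n=0}^M[E_n,E_n+1]^q$, define the boxes
$$
I_n=\prod_{i=1}^q\big[\rho^{e_{n,i}},\,2\rho^{e_{n,i}}\big],\qquad n=0,\dots,M.
$$

**Lemma 2.** *There are $c,\rho_0>0$ such that, for every $(\boldsymbol\theta,x)\in\Omega$ and $\rho\le\rho_0$, one can choose $e$ with the following property. For each reduced word $w$ with $l+1$ letters and all $0\le n_0<\dots<n_l\le M$,*
$$
|Q_w(\boldsymbol\theta,x,s)|\ge c\,\rho^{A(E_{n_l}+1)},\qquad s\in I_{n_0}\times\dots\times I_{n_l}.
$$

*Proof.* Put $D=A(E_M+1)$. On the box $|s|\le C\rho$, so
$$
Q_w(\boldsymbol\theta,x,s)=\sum_{|\alpha|\le D}Q_\alpha s^\alpha+O(\rho^{D+1}).
$$
The term $|Q_\alpha s^\alpha|$ lies between $T_\alpha=|Q_\alpha|\rho^{\alpha\cdot e}$ and $2^DT_\alpha$. Here $\alpha\cdot e$ uses the blocks $n_0,\dots,n_l$ of $e$.

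Let $\alpha\ne\alpha'$ have nonzero coefficients, and let $\mu>0$. The condition $\rho^\mu\le T_\alpha/T_{\alpha'}\le\rho^{-\mu}$ confines $(\alpha-\alpha')\cdot e$ to an interval of length $2\mu$. Since $\alpha-\alpha'$ is a nonzero integer vector, it defines a subset of measure at most $2\mu$ in the unit cube of exponents.

The number of choices of $w$, $(n_i)$, $\alpha$ and $\alpha'$ is bounded independently of $\boldsymbol\theta$, $x$ and $\rho$. For a small fixed $\mu$, some $e$ therefore avoids all these sets. With this $e$ and small $\rho_0$, one term of the polynomial exceeds twice the sum of the moduli of the others throughout the box. Its modulus is at least
$$
T_{\alpha_w}\ge c\rho^{A(E_{n_l}+1)}\ge c\rho^D,
$$
so the remainder $O(\rho^{D+1})$ is negligible. ∎

**$3^0$. The residual.** Fix $(\boldsymbol\theta,x)\in\Omega$ and $\rho\le\rho_0$, and take $e$ from Lemma 2. We decrease $\rho_0$ below when necessary. Let $\mathcal K$ be a smooth function supported in $[1,2]$ with $\int\mathcal K=1$ and $\int z^i\mathcal K(z)\,dz=0$ for $1\le i<N$. For $n\ge1$ let $j(n)\in\{1,\dots,m\}$ be congruent to $n$ modulo $m$. Define
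$$
\pi_n(s)=\prod_{i=1}^q\rho^{-e_{n,i}}\mathcal K\big(\rho^{-e_{n,i}}s_i\big),\qquad
P_nG(y)=\int\pi_n(s)\,G\big(\Phi^{j(n)}_s(y)\big)\,ds,
$$
$$
\Delta_\rho=(I-P_M)\cdots(I-P_1).
$$

Put $U_n=B(x,C_1\rho^{E_n})$ for $0\le n\le M+1$. For a suitable $C_1\ge1$ and small $\rho_0$, we have $U_0\subset B(x,a/2)$, and $\Phi^j_s(U_{n+1})\subset U_n$ whenever $|s|_\infty\le2\rho^{E_n}$. By (4),
$$
\|P_nG\|_{\beta,U_{n+1}}\le C\|G\|_{\beta,U_n}. \tag{8}
$$
The derivatives of $s\mapsto G(\Phi^j_s(y))$ are $(X_j^\alpha G)(\Phi^j_s(y))$, where $X_j^\alpha=\prod_iX_{j,i}^{\alpha_i}$. Taylor's formula with integral remainder, the vanishing moments of $\mathcal K$ and (4) give
$$
\|(I-P_n)G\|_{\beta,U_{n+1}}\le C\rho^{NE_n}\max_{|\alpha|=N}\|X_{j(n)}^\alpha G\|_{\beta,U_n}. \tag{9}
$$

**Lemma 3.** *If $\beta\le b$ and $F\in\mathbb F_{\boldsymbol\theta}(\beta,L)$, then $\|\Delta_\rho F\|_{\beta,B(x,\rho^E)}\le CL\rho^N$.*

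The proof uses integration by parts in the flow parameters, as in the theory of averages along curved manifolds [5].

*Proof.* By linearity, consider one component $G(t)=g(\phi_{\theta_{j_0}}(t),t)$. Put $j(0)=j_0$, which defines $P_0$. Since $\phi_{\theta_{j_0}}$ is constant along $\Phi^{j_0}$, the operators $X_{j_0}^\alpha$ act only on the second argument of $g$. Hence (4) and (9) give
$$
\|G-P_0G\|_{\beta,U_1}\le CL\rho^N.
$$
By (8), it remains to bound $\Delta_\rho P_0G$.

A *path* is a sequence $\mathbf n=(n_0,\dots,n_l)$ with $0=n_0<\dots<n_l\le M$. Its word is $w=(j(n_0),\dots,j(n_l))$. Put $P_{\mathbf n}=P_{n_l}\cdots P_{n_0}$. Then
$$
P_{\mathbf n}G(y)=\int\pi_{\mathbf n}(s)\,G(\Gamma_w(s,y))\,ds,
$$
where $\pi_{\mathbf n}=\pi_{n_0}\otimes\dots\otimes\pi_{n_l}$ is supported in $I_{\mathbf n}=I_{n_0}\times\dots\times I_{n_l}$. We claim that if $n_l<n\le M$, and $w$ is reduced and absorbs $j=j(n)$, then
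$$
\|(I-P_n)P_{\mathbf n}G\|_{\beta,U_{n+1}}\le CL\rho^N. \tag{10}
$$

To prove this, put $\sigma=\rho^{A(E_{n-1}+1)}$, so that $\rho^{E_n}=\rho\sigma^3$. By Lemma 2 and the Lipschitz continuity of $Q_w$ in $y$, we have $|Q_w|\ge c\sigma/2$ for $y\in U_n$ and $s\in I_{\mathbf n}$. For smooth $G$, the identity (5) gives
$$
X_{j,i}(G\circ\Gamma_w)=\sum_\iota\frac{c_{i\iota}}{Q_w}\,\partial_\iota(G\circ\Gamma_w),
$$
where $X_{j,i}$ acts in $y$. Let $\pi(s,y)$ be a smooth amplitude vanishing for $s\notin I_{\mathbf n}$. Integration by parts yields
$$
X_{j,i}\int\pi\,(G\circ\Gamma_w)\,ds=\int(\Lambda_i\pi)\,(G\circ\Gamma_w)\,ds,\qquad
\Lambda_i\pi=X_{j,i}\pi-\sum_\iota\partial_\iota\Big(\frac{c_{i\iota}\,\pi}{Q_w}\Big). \tag{11}
$$
The right-hand side contains no derivative of $G$. By uniform approximation, (11) and its iterates hold for all continuous $G$.

All sides of $I_{\mathbf n}$ have length at least $\sigma$. Thus, for derivatives in $(s,y)$,
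$$
|\partial^\alpha\pi_{\mathbf n}|\le C_\alpha\sigma^{-|\alpha|}|I_{\mathbf n}|^{-1},\qquad
|\partial^\alpha(c_{i\iota}/Q_w)|\le C_\alpha\sigma^{-1-|\alpha|}.
$$
Each application of $\Lambda_i$ therefore costs a factor $C\sigma^{-2}$, and each further derivative in $y$ costs $C\sigma^{-1}$. Applying (11) $N$ times and then (4), we obtain
$$
\max_{|\alpha|=N}\|X_j^\alpha P_{\mathbf n}G\|_{\beta,U_n}\le CL\,\sigma^{-2N-b}.
$$
By (9), the left-hand side of (10) is at most $CL\rho^N\sigma^{N-b}$. Since $N\ge b$, this proves (10).

Now define sets of paths, starting from $\mathcal S_0=\{(0)\}$. To form $\mathcal S_n$, examine each $\mathbf n\in\mathcal S_{n-1}$. If its word absorbs $j(n)$, discard it. Otherwise keep both $\mathbf n$ and its extension $(\mathbf n,n)$. All words that occur are reduced. By (8), (10) and induction on $n$,
$$
\Big\|(I-P_n)\cdots(I-P_1)P_0G-\sum_{\mathbf n\in\mathcal S_n}(-1)^{l(\mathbf n)}P_{\mathbf n}G\Big\|_{\beta,U_{n+1}}\le CL\rho^N, \tag{12}
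$$
where $l(\mathbf n)+1$ is the number of entries of $\mathbf n$.

Every word absorbs its last letter, and each letter occurs among any $m$ consecutive steps. A path created at step $n_l$ is therefore discarded by step $n_l+m$. Hence $\mathbf n\in\mathcal S_n$ implies $n_i-n_{i-1}<m$ for all $i$ and $n-n_l<m$. It follows that $n<m(l+1)\le M$. Thus $\mathcal S_M$ is empty, and (12) with $n=M$ proves the lemma. ∎

**$4^0$. The variance.**

**Lemma 4.** *Let $\delta\le\rho^E$, and let $V$ be supported in $B(x,\delta)$ with $|V|\le\delta^{-d}$. Then $\int V\,(I-\Delta_\rho)G=\int\tilde VG$ for all continuous $G$, where $\tilde V$ is supported in $U_1$ and*
$$
\|\tilde V\|_1\le C,\qquad \|\tilde V\|_2\le C\rho^{-qE/2}\delta^{-k/2}.
$$

*Proof.* The operator $I-\Delta_\rho$ is a signed sum of fewer than $2^M$ nonempty products of the $P_n$. For each product, the functional in question is bounded by $C\sup_{U_1}|G|$.

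Write the product applied to $G$ as $P_nG'$, where $P_n$ is its leftmost factor. The flows have Jacobians bounded above and below, so $\|G'\|_{L_1(U_n)}\le C\|G\|_{L_1(U_1)}$. Also $|\pi_n|\le C\rho^{-qE}$, and hence
$$
\Big|\int V\,P_nG'\Big|\le C\rho^{-qE}\delta^{-d}\int_{B(x,\delta)}\int_{I_n}\big|G'(\Phi^{j(n)}_s(y))\big|\,ds\,dy.
$$
In the chart $\chi_{j(n)}$ write $y=(z,z')\in\mathbb R^k\times\mathbb R^q$. The flow sends $y$ to $(z,z'+s)$. For fixed $z'$, the integral in $(z,s)$ is at most $C\|G'\|_{L_1(U_n)}$, and $z'$ ranges over a set of measure at most $C\delta^q$. The functional is thus bounded by $C\rho^{-qE}\delta^{-k}\|G\|_{L_1(U_1)}$.

By duality, $\tilde V$ exists and satisfies $\|\tilde V\|_\infty\le C\rho^{-qE}\delta^{-k}$ and $\|\tilde V\|_1\le C$. Finally, $\|\tilde V\|_2^2\le\|\tilde V\|_1\|\tilde V\|_\infty$. ∎

**$5^0$. The weight.** Let $K$ be a bounded function on $\mathbb R^d$, supported in $B(0,1/2)$, with integral one and vanishing moments of orders $1,\dots,b-1$. Put $K_\delta(y)=\delta^{-d}K((y-x)/\delta)$. For $i\ge0$ let
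$$
\delta_i=2^ih,\qquad \rho^{(i)}=\rho_02^{-\gamma i},\qquad V_i=K_{\delta_i}-K_{\delta_{i+1}}.
$$
Let $J$ be the first $i\ge0$ with $\delta_i>(\rho^{(i)})^E$. Define $\varkappa$ by
$$
\int\varkappa\,G=\int K_{\delta_J}G+\sum_{i<J}\int V_i\,\big(I-\Delta_{\rho^{(i)}}\big)G. \tag{13}
$$

Since $\delta_J\le\max(h,2\rho_0^E)$, the support of $\varkappa$ lies in $B(x,a/2)$ if $\rho_0$ is small. Lemma 4 gives
$$
\|\varkappa\|_1\le C(J+1)\le C\ln(1/h).
$$
By the definition of $J$,
$$
\|K_{\delta_J}\|_2=C\delta_J^{-d/2}\le C(\rho^{(J)})^{-qE/2}\delta_J^{-k/2}.
$$
Lemma 4 and (7) now yield
$$
\|\varkappa\|_2\le C\sum_{i\le J}(\rho^{(i)})^{-qE/2}\delta_i^{-k/2}
\le Ch^{-k/2}\sum_{i\ge0}2^{i/4-ik/2}\le Ch^{-k/2}.
$$

For the bias, telescoping in (13) gives
$$
\int\varkappa F-F(x)=\Big(\int K_hF-F(x)\Big)-\sum_{i<J}\int V_i\,\Delta_{\rho^{(i)}}F.
$$
The first term is at most $CLh^\beta$ in modulus. For $i<J$, the function $V_i$ annihilates polynomials of degree less than $b$ and is supported in $B(x,\delta_i)\subset B(x,(\rho^{(i)})^E)$. By Lemma 3 and (7), the sum is at most
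$$
CL\sum_{i\ge0}\delta_i^\beta(\rho^{(i)})^N\le CLh^\beta\sum_{i\ge0}2^{i(b-\gamma N)}\le CLh^\beta .
$$
This proves Theorem 1. ∎

### 3.2. Proof of Theorem 2

**$1^0$. The noise.** Put
$$
\zeta=\max\Big(\varepsilon\Big|\int\varkappa_{(\boldsymbol\theta,\boldsymbol\nu),h,x}\,dW\Big|-\operatorname{TH}(h)\Big)_+ ,
$$
where the maximum is over $\boldsymbol\theta,\boldsymbol\nu\in\Theta_\varepsilon^m$, $h\in\mathcal H_\varepsilon$ and $x\in\mathcal X_\varepsilon$. There are at most $C\varepsilon^{-3b(2mp+d)-1}$ terms. Each Gaussian variable has standard deviation at most $C_0\varepsilon h^{-k/2}\le C_0\varepsilon^{1-k}$. For a standard normal $\varsigma$ and $z\ge0$ we have $\mathbb E(|\varsigma|-z)_+^r\le Ce^{-z^2/2}$. The choice of $\lambda$ therefore gives $\mathbb E\zeta^r\le C\varepsilon^r$.

**$2^0$. The bias.** Fix $x\in\mathcal D_0$ and $h\in\mathcal H_\varepsilon$. Suppose that $F$ coincides on $B(x,a)$ with a member of $\mathbb F_{\boldsymbol\theta^*}(\beta,L)$. Let $x'$ be the net point used for $x$, and let $\boldsymbol\theta\in\Theta_\varepsilon^m$ approximate $\boldsymbol\theta^*$ within $\tau$ in each component. Let $F'$ be the function (2) with the same links and the parameter $\boldsymbol\theta$. Then
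$$
\sup_{B(x,a)}|F-F'|+|F'(x')-F(x)|\le CL\tau^{\beta\wedge1}\le CL\varepsilon^{3\beta}.
$$

For every $\boldsymbol\nu$, adding zero links shows that $F'$ belongs to both $\mathbb F_{(\boldsymbol\theta,\boldsymbol\nu)}(\beta,L)$ and $\mathbb F_{(\boldsymbol\nu,\boldsymbol\theta)}(\beta,L)$. The weights at $x'$ are supported in $B(x,a)$. By Theorem 1, the expectations of $\hat F_{(\boldsymbol\theta,h)(\boldsymbol\nu,\eta)}(x')$ and $\hat F_{(\boldsymbol\nu,\eta)(\boldsymbol\theta,h)}(x')$ differ from $F(x)$ by at most
$$
C_0Lh^\beta+CL\varepsilon^{3\beta}\ln(1/\varepsilon)\le C\beta^{-1}Lh^\beta=:\mathfrak b .
$$
Here we used $h\ge\varepsilon^2$ and $\varepsilon^\beta\ln(1/\varepsilon)\le\beta^{-1}$. Consequently, for every $(\boldsymbol\nu,\eta)$, both estimators are within
$$
\mathfrak b+\operatorname{TH}(h)+\operatorname{TH}(\eta)+\zeta
$$
of $F(x)$.

**$3^0$. Conclusion.** Taking $(\boldsymbol\theta,h)$ in the outer minimum of (3) bounds $\hat F(x)$ from above. Taking it in the inner maximum bounds $\hat F(x)$ from below. In both cases $\operatorname{TH}(\eta)$ cancels, and
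$$
|\hat F(x)-F(x)|\le\mathfrak b+2\operatorname{TH}(h)+\zeta .
$$
Thus $|\hat F(x)-F(x)|\le CA_F(x)+\zeta$ simultaneously for all $x\in\mathcal D_0$. Since $A_F\ge\varepsilon$, both assertions follow. ∎

### 3.3. Proof of Theorem 3

**$1^0$. Upper bound.** For small $\varepsilon$, the set $\mathcal H_\varepsilon$ contains a bandwidth within a factor two of $(L^{-1}\varepsilon\sqrt{\ln(1/\varepsilon)})^{2/(2\beta+k)}$. Use this bandwidth in Theorem 2.

**$2^0$. Lower bound at a point.** We follow the scheme of nearly orthogonal alternatives used for linear indices in [14, 16]. Let $f_0\ge0$ be smooth and supported in the open unit ball of $\mathbb R^k$, with $f_0(0)>0$ and $\|f_0\|_{\beta,\mathbb R^k}\le1$. For a small constant $c_0>0$, define $h$ by
$$
L^2h^{2\beta+k}=c_0\,\varepsilon^2\ln(1/\varepsilon).
$$
Let $n$ be the integer part of $h^{-1/4}$. In the notation of Definition 2, put $F_0=0$ and
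$$
F_i=Lh^\beta f_0(\varphi_{u_i}/h),\qquad u_i=ih^{1/2},\qquad i=1,\dots,n.
$$
These functions belong to $\mathbb F^0(\beta,L)$, and $F_i(x)=Lh^\beta f_0(0)$ for $i\ge1$. The rank condition gives $\|F_i\|_2^2\le C_2L^2h^{2\beta+k}$.

Let $i\ne i'$. Uniformly on $\mathcal D$,
$$
\varphi_{u_i}-\varphi_{u_{i'}}=(u_i-u_{i'})\big(v+O(h^{1/4})\big).
$$
On the support of $F_iF_{i'}$ the left-hand side has modulus at most $2h$, so $|v|\le Ch^{1/4}$ there.

Cover the compact set $\{\varphi_0=0\}\cap\mathcal D$ by finitely many small neighbourhoods. On each of them, for small $u$, the map $\varphi_u$ and $q$ coordinates of $t$ form a chart, whose inverse $T_u(z,z')$ is Lipschitz in $(u,z)$. For small $h$ these neighbourhoods cover the supports of all $F_i$. In the chart for $u_i$, the support of $F_iF_{i'}$ lies in
$$
\big\{|z|\le h,\ \ |v(T_0(0,z'))|\le Ch^{1/4}\big\}.
$$
The function $z'\mapsto v(T_0(0,z'))$ is analytic and not identically zero. By the Weierstrass preparation theorem, the set where such a function has modulus at most $\delta$ has, within a compact cube, measure at most $C\delta^{c}$ for some $c>0$. Hence $\int F_iF_{i'}\le CL^2h^{2\beta+k+c/4}$.

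Let $\mathbb P_i$ be the law of (1) under $F_i$. Then
$$
\mathbb E_0\Big(\frac1n\sum_{i=1}^n\frac{d\mathbb P_i}{d\mathbb P_0}\Big)^2
=\frac1{n^2}\sum_{i,i'}\exp\Big(\varepsilon^{-2}\!\int F_iF_{i'}\Big)
\le\frac{\varepsilon^{-C_2c_0}}{n}+\exp\big(Ch^{c/4}\ln(1/\varepsilon)\big).
$$
If $C_2c_0<1/(4\beta+2k)$, the right-hand side tends to one. The total variation distance between $\mathbb P_0$ and $n^{-1}\sum_{i\ge1}\mathbb P_i$ then tends to zero. Considering the event $\{|\tilde F(x)|\ge Lh^\beta f_0(0)/2\}$, we conclude that for small $\varepsilon$ every estimator has risk at least $Lh^\beta f_0(0)/5$ at one of $F_0,\dots,F_n$. This quantity is a constant multiple of $\psi_\varepsilon(\beta,L)$.

**$3^0$. Lower bound in the sup-norm.** Fix any $\theta$. The set $\phi_\theta(\mathcal D_0)$ contains a ball, so for small $h$ it contains points $z_1,\dots,z_n$ at mutual distances at least $2h$. The functions $Lh^\beta f_0((\phi_\theta-z_i)/h)$ have disjoint supports. The computation in $2^0$ applies with zero cross terms and with $\sup_{\mathcal D_0}|\tilde F|$ in place of $|\tilde F(x)|$. ∎

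### 3.4. Proof of Theorem 4

We bend the level set only near the origin, in the spirit of the lower bound in [10]. Let $\chi$ be smooth and supported in the unit ball of $\mathbb R^d$, with $0\le\chi\le1$ and $\chi(0)=1$. Put
$$
\phi_\theta(t)=t_1+e^{-\ln^2\theta}\,\chi(t/\theta)\quad(\theta>0),\qquad \phi_\theta(t)=t_1\quad(\theta\le0).
$$
As $\theta\downarrow0$, the function $e^{-\ln^2\theta}$ and all its derivatives vanish faster than any power of $\theta$. The family is therefore $C^\infty$ in $(\theta,t)$. It satisfies $\partial\phi_\theta/\partial t_1\ge1/2$ on $\Theta=[0,\theta_0]$ if $\theta_0$ is small.

Let $h=e^{-\ln^2\theta}$ and $f=Lh^\beta f_0(\cdot/h)$, with $f_0$ as in Section 3.3 for $k=1$. The functions $F_0=f\circ\phi_0$ and $F_1=f\circ\phi_\theta$ belong to $\mathbb F^0(\beta,L)$, and
$$
F_0(0)-F_1(0)=Lh^\beta f_0(0).
$$
They differ only where $|t|\le\theta$ and $|t_1|\le2h$. Hence
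$$
\|F_0-F_1\|_2^2\le CL^2h^{2\beta+1}\theta^{d-1}.
$$

Choose $\theta$ so that $L^2h^{2\beta+1}\theta^{d-1}=\varepsilon^2$. The total variation distance between the two Gaussian laws then stays bounded away from one. Since $\theta=\exp(-\sqrt{\ln(1/h)})$, the minimax risk at the origin is at least
$$
cLh^\beta=c\,L^{\frac1{2\beta+1}}\varepsilon^{\frac{2\beta}{2\beta+1}}
\exp\Big(\frac{\beta(d-1)}{2\beta+1}\sqrt{\ln(1/h)}\Big).
$$
Finally, $\ln(1/h)\sim2(2\beta+1)^{-1}\ln(1/\varepsilon)$, which gives the assertion. ∎
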